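# Stable Bootstrapping of Low-Rank Successor Representations via Action Repetition: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Action repetition shrinks the spectral tail of the dynamics, and this has been proposed as the reason it stabilizes forward-backward learning. We ask how small the tail must be. We study bootstrapping on the leading singular vectors of the transition operator, with data from the uniformly random policy. For $m$ actions and horizon $H$, the critical size of the $(d+1)$-th singular value is $(\Theta(1)/mH)^{d/2}$. Below this level, bootstrapping is stable for every policy at every rank from $d$ upward, with no dependence on the number of states, on condition numbers, or on concentrability. At this level, with a larger constant, discarding a single singular value can make Q-iteration diverge. For reversible actions with $d$ slow modes and all other eigenvalues at most $\lambda$ in modulus, about $d\log(mH)/(2\log(1/\lambda))$ repeats therefore suffice. An example with three actions needs nearly as many. In the worst case, the repeat factor must grow linearly with the rank.

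## 1 Introduction

The successor representation (SR) stores the discounted future occupancies of a policy (Dayan, 1993). Forward-backward (FB) methods learn low-rank SRs for many policies from one data set, by regressing on their own predictions (Touati and Ollivier, 2021). Azad et al. (2026) observe that this process can get worse as the rank or the discount increases, and that repeating each action $k$ times helps. They attribute the failures to errors in fast modes that grow through Bellman updates, and the improvement to the damping of those modes.

Their analysis bounds the error of a given representation and does not treat the updates. The explanation thus raises a quantitative question: *how many repeats does bootstrapping need?* The discarded modes decay like $\lambda^k$, so one might expect that it is enough to push $\lambda^k$ below a fixed power of $1/H$.

We show that the correct power is half the rank. For fixed spectral features, the stability threshold is
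$$
\sigma_{d+1}=\Big(\frac{\Theta(1)}{mH}\Big)^{d/2},
$$
with universal constants on both sides (Theorems 4.2 and 5.1). Each slow mode allows a policy to steer into a region that the data visit about $mH$ times less often than the previous one. This multiplies a mean-square error by $\sqrt{mH}$. Our main technical result is that no approximately low-rank process amplifies errors faster.

Repetition shrinks the tail exponentially in $k$, so it meets this requirement at a repeat factor linear in $d$ (Corollary 4.4). Linear growth is necessary even when every action has orthogonal eigenvectors (Theorem 5.3). In that example, rank $d$ is always stable and one additional feature causes the divergence.

## 2 Related Works

Azad et al. (2026) bound the eigenvalues of the action-repeat chain, with constants that involve the number of states and eigenvector condition numbers. Dubail et al. (2025) obtain low rank by shifting the successor measure of one policy, and they estimate it through a transition model. Neither work gives a convergence condition for bootstrapping.

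Off-policy temporal-difference (TD) learning can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997). With linear features it amounts to planning in a projected model (Parr et al., 2008), and singular vectors are a standard choice of features (Behzadian et al., 2019). The closest work to ours is Ghosh and Bellemare (2020). They relate the stability of singular-vector features to the spectrum of the truncated matrix, and note that stability holds once the approximation is nearly perfect. Their quantitative criterion concerns one policy and requires an invariance error below $(1-\gamma)/(\gamma\kappa)$, where $\kappa$ is the condition number of that policy's eigenbasis. We determine the accuracy needed for all policies at once, without $\kappa$.

Other guarantees compare feature covariances under the behavior and greedy policies (Melo et al., 2008), assume concentrability (Munos and Szepesvári, 2008), or assume a bound on a joint spectral radius (Lee and Lim, 2026). Amortila et al. (2023) characterize the error of the TD fixed point through instance-dependent quantities. Our hypothesis involves one singular value.

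Exponential dependence on the rank appears in Dann et al. (2021), for agnostic policy search under uniform exploration. For exact rank $d$, they use the Cayley–Hamilton theorem to obtain a sample complexity of order $H^{4d}m^{3d}$, and they prove a lower bound of order $(H/d)^{d/2}$ at rank $\Theta(d)$. Our examples build on their idea of a slowly advancing combination lock. Our setting has only approximate low rank, and our exponents in $H$ and $m$ match.

The proofs use classical tools: perturbation determinants with Jensen's formula (Gohberg and Krein, 1969; Demuth et al., 2015), Riesz–Thorin and Marcinkiewicz interpolation, and the norm construction of Rota and Strang (1960).

## 3 Background

Consider a finite Markov decision process (MDP) with $m\ge2$ actions and transition matrices $P_a$. Its *$k$-repeat MDP* has kernel $\widetilde P(\cdot\mid s,a)=P_a^k(s,\cdot)$. We write $\gamma\in(0,1)$ for the discount per decision and $H=1/(1-\gamma)$. Rewards and values refer to the $k$-repeat MDP, and $k=1$ is allowed. Throughout, $d\ge 2$ is an integer.

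### 3.1 Spectral Features

Let $\rho$ be a stationary distribution of the uniformly random policy in the $k$-repeat MDP. Its support is closed under all actions of that MDP, and we discard the other states. The data distribution is $\nu(s,a)=\rho(s)/m$. All inner products, adjoints and norms $\|\cdot\|_p$, including operator norms, are those of $L^p(\rho)$ and $L^p(\nu)$.

Define
$$
(Tf)(s,a)=\sum_{s'}\widetilde P(s'\mid s,a)f(s'),\qquad (\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a).
$$
The state chain of a policy is $A_\pi=\pi T$, and its SR is $M^\pi=(I-\gamma T\pi)^{-1}$. Jensen's inequality and stationarity give
$$
\|T\|_p\le1,\qquad \|\pi\|_p\le m^{1/p}\qquad(1\le p\le\infty). \tag{1}
$$

Take a singular value decomposition $T=\sum_i\sigma_i\phi_i\psi_i^*$, where $\psi^*f=\langle\psi,f\rangle$, $1=\sigma_1\ge\sigma_2\ge\cdots$, and $\phi_1,\psi_1$ are the constant function $\mathbf 1$. Let $T_D$ be the sum of the first $D$ terms. For $i>|\mathcal S|$, put $\sigma_i=0$ and $T_i=T$. These features are shared by all policies, since the columns of every $M^\pi-I$ lie in the range of $T$.

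### 3.2 Bootstrapping

Least-squares regression of a target $f(s')$ on $\phi_1,\dots,\phi_D$ returns $T_Df$. The rank-$D$ updates for the SR and for control (Q-iteration) are therefore
$$
\hat M\leftarrow I+\gamma T_D\pi\hat M,\qquad\qquad Q\leftarrow r+\gamma T_D\max_aQ .
$$
In the next-state form of FB (Touati et al., 2023), fix $B=(\psi_1,\dots,\psi_D)$ and let the forward map of each policy be linear in the $\phi_i$. Its update $F\leftarrow T_D(B+\gamma\pi F)$ has the same linear part as the SR update.

**Definition 3.1 (Stability).** Bootstrapping is *stable at rank $D$* if $\gamma T_D\pi$ has spectral radius below $1$ for every policy $\pi$. It *diverges at rank $D$* if, for some $\pi$, this matrix has an eigenvalue with real part above $1$.

In the second case, damping the update with a smaller step size does not help.

## 4 Temporal Abstraction and Stable Bootstrapping

We first find a condition on the tail that guarantees stability, and then convert it into a repeat factor. The symbol $C_0$ denotes one sufficiently large universal constant, and $C$ denotes universal constants that may change between occurrences. All proofs are in Appendix A.

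### 4.1 A Small Tail Makes Bootstrapping Stable

Constant functions are fitted exactly, so only the centered part of an error feeds back. Let $Jf=f-\langle\mathbf 1,f\rangle\mathbf 1$.

**Lemma 4.1 (Error Amplification).** *Suppose $\sigma_{d+1}\le(64mH)^{-d/2}$. For every policy $\pi$ and every complex $z$ with $|z|\le\gamma$,*
$$
\|J(I-zA_\pi)^{-1}\|_2\le C^d\,m^{(d-1)/2}H^{d/2}.
$$

A Jordan block of size $d-1$ can have resolvent norm of order $H^{d-1}$. A Markov chain does better because its resolvent has norm at most $H$ in $L^\infty$, which suggests interpolating between $L^1$ and $L^\infty$. The difficulty is that the tail is small only in $L^2$. The proof handles this by splitting the resolvent into a part bounded in $L^1$ and a remainder bounded in $L^{3/2}$.

**Theorem 4.2 (Stability Threshold).** *If $\sigma_{d+1}\le(C_0mH)^{-d/2}$, then bootstrapping is stable at every rank $D\ge d$.*

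In control, the policy changes between updates. Two more powers of $mH$ cover this case and also give accuracy.

**Theorem 4.3 (Convergence of Q-Iteration).** *Let $0<\eta\le1$ and $\sigma_{d+1}\le\eta\,(C_0mH)^{-d/2-2}$. For every $D\ge d$ and every reward $r$, Q-iteration converges geometrically, from any initialization, to a unique fixed point $\hat Q$. If $\hat\pi$ is greedy for $\hat Q$, then*
$$
\|\hat Q-Q^\star\|_2\le\eta\|r\|_\infty,\qquad \|V^\star-V^{\hat\pi}\|_2\le\eta\|r\|_\infty .
$$

When $r$ is the reward accumulated over a repeat, adding the action-repeat value error $\epsilon_{\rm repeat}(k)$ of Azad et al. bounds the distance from $\hat Q$ to the optimal Q-function of the original MDP. No realization error needs to be assumed small.

### 4.2 Action Repetition Reaches the Threshold

**Corollary 4.4 (Sufficient Repeat Factor).** *Let $0<\lambda<1$.*

*(a) Suppose all $P_a$ are reversible with respect to $\rho$, and their eigenvectors with eigenvalue of modulus above $\lambda$ together span at most $d$ dimensions. Then bootstrapping is stable at every rank $D\ge d$ once*
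$$
k\ge\frac{d\,\log(C_0mH)}{2\log(1/\lambda)} .
$$

*(b) Suppose only that $P_a=U_a\Lambda_aU_a^{-1}$ with $\Lambda_a$ diagonal, and that $\operatorname{diag}(P_{1},\dots,P_{m})$ has at most $d$ eigenvalues of modulus above $\lambda$. Put $\kappa=\max_a\|U_a\|_\infty\|U_a^{-1}\|_\infty$. Then bootstrapping is stable at every rank $D\ge2d$ once*
$$
k\ge\frac{4d\log(C_0mH)+\log(12\kappa)}{\log(1/\lambda)} .
$$

Part (b) is the setting of Azad et al. It needs no assumption on the chains induced by policies.

## 5 Temporal Abstraction in the Worst Case

Our examples are ladders of rooms, each much rarer under the data than the one below. Value travels down the ladder through the true dynamics. Truncation adds a small signed link that feeds a value difference at the bottom back to the top.

### 5.1 The Threshold Is Sharp

**Theorem 5.1 (Divergence at the Threshold).** *Let $m\ge3$ and $\gamma\ge\frac12$, and suppose that*
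$$
\sigma:=6\Big(\frac{27}{mH}\Big)^{d/2}\le(mH)^{-1/2}.
$$
*There is an MDP with $d+2$ states and $\sigma_{d+2}<\sigma_{d+1}\le\sigma$ in which bootstrapping diverges at rank $d+1$. At that rank, Q-iteration from $Q=0$ is unbounded for a goal reward with values in $\{0,1\}$. Bootstrapping is stable at ranks $d$ and $d+2$.*

The side condition holds for all $d$ when $mH\ge162^2$, and for all large $d$ when $mH>27$. Theorem 4.2 is thus optimal up to the value of $C_0$.

In this example the last two singular values are close. For long horizons, the same threshold is attained at rank exactly $d$, across a wide spectral gap.

**Proposition 5.2 (Divergence across a Gap).** *Fix $d,m\ge3$. For all sufficiently large $H$, there is an MDP with $d+1$ states and*
$$
\sigma_d\ge\frac1{2\sqrt m},\qquad \sigma_{d+1}\le2\Big(\frac{12}{mH}\Big)^{d/2},
$$
*in which bootstrapping diverges at rank $d$.*

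### 5.2 The Repeat Factor Must Grow with the Rank

Powers of reversible matrices form a restricted class of kernels, so sharpness for repetition needs its own example.

**Theorem 5.3 (Necessary Repeat Factor).** *Let $\gamma\ge\frac12$ and $0<\lambda<1$. There is an MDP with $2d$ states and three actions that satisfies the hypothesis of Corollary 4.4(a) and has the following property. Bootstrapping is stable at rank $d$ for every $k$, but diverges at rank $d+1$ whenever*
$$
1\le k\le\frac{(d-1)\log\big((H-1)/9\big)-2\log14}{2\log(1/\lambda)} .
$$

For $m=3$, the ratio of this bound to that of Corollary 4.4(a) is $1-O(1/d+1/\log H)$.

## 6 A Recipe for Choosing the Repeat Factor

The examples rely on features concentrated on rare states. An elementary bound shows that this is the only obstruction.

**Proposition 6.1 (Spread-Out Features).** *If $\sum_{i\le d}\phi_i(s,a)^2\le\ell$ for all $(s,a)$ and $\sigma_{d+1}\le1/(5H\sqrt{m\ell})$, then bootstrapping is stable at every rank $D\ge d$.*

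Under the hypothesis of Corollary 4.4(a), it therefore suffices to have
$$
k\log(1/\lambda)\ \ge\ \min\Big\{\tfrac d2\log(C_0mH),\ \log\big(5H\sqrt{m\ell}\big)\Big\}.
$$
If the features are uniformly bounded, then $\ell=O(d)$ and the repeat factor is logarithmic in the rank. Without information about the features, one should allow about $\frac12\log(mH)/\log(1/\lambda)$ repeats for each slow mode.

## 7 Conclusion

For spectral features, a small enough tail does make bootstrapping stable, as Azad et al. suggest. The required size is $(\Theta(1)/mH)^{d/2}$, independently of the number of states. Since the horizon enters as the base and the rank as the exponent, increasing either one makes the requirement much stricter. Action repetition meets it at a repeat factor linear in the rank and logarithmic in the horizon.

## 8 Limitations and Future Work

We analyze expected updates with fixed features and uniformly random data. Sampling noise, nonlinear forward maps and joint learning of $F$ and $B$ are not covered. We do not claim that our examples describe the failures seen in any particular experiment.

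The constant $C_0$ is not optimized. The exponent is exact for policy evaluation, but two additive gaps remain: it lies between $d/2$ and $d/2+2$ for Q-iteration, and between $(d-1)/2$ and $d/2$ for reversible actions. Finally, the repeat factor that secures stability may carry a large value error $\epsilon_{\rm repeat}(k)$, which our results do not control.

## References

- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- S. M. B. Azad, J. Hoffmann, I. Nematollahi, H. Zhu, A. Valada, J. Bödecker. Spectral alignment in forward–backward representations via temporal abstraction. arXiv:2603.20103, 2026.
- L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
- B. Behzadian, S. Gharatappeh, M. Petrik. Fast feature selection for linear value function approximation. ICAPS, 2019.
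- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. Neural Computation, 1993.
- M. Demuth, F. Hanauska, M. Hansmann, G. Katriel. Estimating the number of eigenvalues of linear operators on Banach spaces. J. Funct. Anal., 2015.
- B. Dubail, S. Stojanovic, A. Proutiere. Shift before you learn: enabling low-rank representations in reinforcement learning. arXiv:2509.05193, 2025.
- D. Ghosh, M. G. Bellemare. Representations for stable off-policy reinforcement learning. ICML, 2020.
- I. Gohberg, M. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.
- D. Lee, H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
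- F. Melo, S. Meyn, M. I. Ribeiro. An analysis of reinforcement learning with function approximation. ICML, 2008.
- R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.
- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, M. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. ICML, 2008.
- G.-C. Rota, G. Strang. A note on the joint spectral radius. Indag. Math., 1960.
- A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.
- A. Touati, J. Rapin, Y. Ollivier. Does zero-shot reinforcement learning exist? ICLR, 2023.
- J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automat. Control, 1997.

## Appendix A: Proofs

The matrices $T_D\pi$ and $\pi T_D$ have the same nonzero eigenvalues, and we work with the latter.

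### A.1 Error Amplification (Lemma 4.1)

We write the resolvent as a quotient of analytic functions (Step 1), bound the denominator from below (Step 2), split the numerator (Step 3), and interpolate (Step 4). Put
$$
n=d-1,\qquad A=A_\pi,\qquad R(z)=J(I-zA)^{-1},\qquad b=4(8\sqrt m)^nH^{d/2}.
$$
The hypothesis says exactly that $\sqrt m\,\sigma_{d+1}\le1/(2b)$. Note that $\|J\|_2\le1$ and $\|J\|_1,\|J\|_\infty\le2$.

**Step 1: A determinant formula.** Since $A\mathbf 1=\mathbf 1$, we have $JAJ=JA$, and hence $(JA)^j=JA^j$ for $j\ge1$. These powers are bounded. So for $|z|<1$ the matrix $I-zJA$ is invertible and $R(z)=(I-zJA)^{-1}J$.

As $J\pi T_1=0$, we can write $JA=L+E$ with $L=J\pi(T_d-T_1)$ and $E=J\pi(T-T_d)$. By (1),
$$
\operatorname{rank}L\le n,\qquad\|L\|_2\le\sqrt m,\qquad\|E\|_2\le1/(2b).
$$
On a neighborhood of the disk $|z|\le b$, define the analytic functions
$$
X(z)=z(I-zE)^{-1}L,\qquad\Delta(z)=\det(I-X(z)),\qquad N(z)=\operatorname{adj}(I-X(z))\,(I-zE)^{-1}J .
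$$
We have $\Delta(0)=1$ and $I-zJA=(I-zE)(I-X(z))$. Hence $\Delta$ has no zeros in $|z|<1$, and $R=N/\Delta$ there.

The matrix $I-X(z)$ is the identity on a subspace of codimension at most $n$, so at most $n$ of its singular values exceed $1$. Both $|\det|$ and the norm of the adjugate are products of singular values. Using $\|(I-zE)^{-1}\|_2\le2$, we obtain, for $|z|\le b$,
$$
|\Delta(z)|\le(1+2\sqrt m|z|)^n,\qquad\|N(z)\|_2\le2(1+2\sqrt m|z|)^n. \tag{A1}
$$

**Step 2: The denominator.** On $|z|=b$, (A1) and the choice of $b$ give $|\Delta|\le(4\sqrt m\,b)^n<(b/2)^d$. By Jensen's formula, if $\Delta$ has $q$ zeros in $|z|\le t<b$, then $(b/t)^q<(b/2)^d$. So there are at most $n$ zeros in $|z|\le2$, and at most $2d$ zeros $z_i$ in $|z|\le\sqrt b$.

Let $G(z)=\Delta(z)/\prod_i(1-z/z_i)$. On $|z|=b$ each factor has modulus at least $\sqrt b-1\ge1$, so $|G|\le b^d$ on the disk. The function $d\log b-\log|G|$ is nonnegative and harmonic in $|z|<\sqrt b$, and $G(0)=1$. Harnack's inequality gives, for $|z|\le1$,
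$$
\log|G(z)|\ge-\frac{2d\log b}{\sqrt b-1}\ge-4d .
$$
For $|z|\le\gamma$, a zero with $1\le|z_i|\le2$ has $|1-z/z_i|\ge1/H$, and every other zero has $|1-z/z_i|\ge\frac12$. Therefore
$$
|\Delta(z)|\ge(4e^4)^{-d}H^{-n}\qquad(|z|\le\gamma). \tag{A2}
$$

**Step 3: The numerator.** Expand $N(z)=\sum_jN_jz^j$. On $|z|=1/(2m)$ we have $|\Delta|\le2^n$ by (A1) and $\|R\|_1\le4$ by (1). Cauchy's estimates on this circle and on $|z|=b$ give
$$
\|N_j\|_1\le4(4m)^n(2m)^{j-n},\qquad\|N_j\|_2\le2(4\sqrt m)^n\,b^{\,n-j}.
$$
By the Riesz–Thorin theorem,
$$
\|N_j\|_{3/2}\le\|N_j\|_1^{1/3}\|N_j\|_2^{2/3}\le4^dm^{2n/3}\,(2m/b^2)^{(j-n)/3}.
$$
Moreover, $(2m/b^2)^{1/3}\le\frac12H^{-d/3}$.

Fix $|z|\le\gamma$. Write $R=R(z)=R_1+R_2$, where $R_1$ collects the terms $N_jz^j/\Delta(z)$ with $j\le n$ and $R_2$ those with $j>n$. Summing the geometric series and using (A2),
$$
\|R_1\|_1\le K_1:=C^d(mH)^n,\qquad\|R_2\|_{3/2}\le K_2:=C^dm^{2n/3}H^{n-d/3}.
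$$
Since $A$ is stochastic, we also have $\|R\|_\infty\le K_0:=2H$.

**Step 4: Interpolation.** For $t>0$, let $f_t=f\cdot 1\{|f|>t/(3K_0)\}$. Then $|R(f-f_t)|\le t/3$. Wherever $|Rf|>t$, one of $|R_1f_t|$ and $|R_2f_t|$ must therefore exceed $t/3$. By Markov's inequality,
$$
\rho(|Rf|>t)\le\frac{3K_1}{t}\|f_t\|_1+\Big(\frac{3K_2}{t}\Big)^{3/2}\|f_t\|_{3/2}^{3/2}.
$$
Multiplying by $2t$ and integrating over $t>0$ yields
$$
\|Rf\|_2^2\le\big(18K_0K_1+36K_0^{1/2}K_2^{3/2}\big)\|f\|_2^2\le C^d\big(m^nH^d+m^nH^n\big)\|f\|_2^2 .
$$
Taking square roots proves the lemma. ∎

### A.2 Stability (Theorem 4.2 and Proposition 6.1)

Suppose $f=z\pi T_Df$ with $|z|\le\gamma$. We must show that $f=0$. Since $(T-T_D)\mathbf 1=0$, we have $(I-zA_\pi)f=-z\pi(T-T_D)Jf$. Hence
$$
\|Jf\|_2\le\|J(I-zA_\pi)^{-1}\|_2\,\sqrt m\,\sigma_{d+1}\,\|Jf\|_2. \tag{A3}
$$
By Lemma 4.1, the coefficient on the right is below $1$ when $C_0$ is large. Thus $f$ is constant, so $f=zf$ and $f=0$. This proves Theorem 4.2.

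For Proposition 6.1, put $E=\pi(T-T_d)$, so that $\|E\|_2\le\frac12$. Cauchy–Schwarz gives $\|\pi T_df\|_\infty\le\sqrt\ell\,\|f\|_2$, and $\ell\ge1$. The identity
$$
(I-zA_\pi)^{-1}=\big(I+z(I-zA_\pi)^{-1}\pi T_d\big)(I-zE)^{-1}
$$
gives $\|(I-zA_\pi)^{-1}\|_2\le2(1+H\sqrt\ell)\le4H\sqrt\ell$. The coefficient in (A3) is then at most $4/5$. ∎

### A.3 Convergence of Q-Iteration (Theorem 4.3)

**Step 1: The full resolvent.** Let $\beta=(1+\gamma)/2$, whose horizon is $2H$, and let $u=(I-\beta A_\pi)^{-1}f$. Taking means in $u=f+\beta A_\pi u$ gives
$$
(1-\beta)\langle\mathbf 1,u\rangle=\langle\mathbf 1,f\rangle+\beta\langle\mathbf 1,A_\pi Ju\rangle .
$$
Lemma 4.1 at discount $\beta$ bounds $Ju$, and this identity then bounds the mean of $u$. So, for every $\pi$,
$$
\|(I-\beta A_\pi)^{-1}\|_2\le K:=H(CmH)^{d/2}.
$$
By entrywise domination, the same bound holds at discount $\gamma$. For large $C_0$, we have $\zeta:=K\sqrt m\,\sigma_{d+1}\le\eta/(8H)$.

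**Step 2: A common norm.** Define
$$
\|f\|_*=\sup_{t\ge0,\ \pi_1,\dots,\pi_t}\beta^t\|A_{\pi_1}\cdots A_{\pi_t}f\|_2 .
$$
Pointwise, $\beta^t|A_{\pi_1}\cdots A_{\pi_t}f|$ is at most the optimal $\beta$-discounted value for the reward $|f|$. One stationary policy attains that value at all states. Step 1 therefore gives $\|f\|_2\le\|f\|_*\le K\|f\|_2$. By construction, $\|A_\pi f\|_*\le\beta^{-1}\|f\|_*$. Consequently
$$
\|\gamma\pi T_Df\|_*\le(\gamma/\beta+\zeta)\|f\|_*\le\Big(1-\frac3{8H}\Big)\|f\|_* .
$$
At each state, $\max_aQ-\max_aQ'$ lies between the smallest and largest entries of $Q-Q'$. It thus equals $\pi(Q-Q')$ for some policy $\pi$. So $V\mapsto\max_a(r+\gamma T_DV)$ is a contraction in $\|\cdot\|_*$. Let $\hat V$ be its fixed point. Q-iteration converges to $\hat Q=r+\gamma T_D\hat V$.

**Step 3: Accuracy.** For a suitable policy $\pi$,
$$
(I-\gamma A_\pi)(\hat V-V^\star)=-\gamma\pi(T-T_D)\hat V .
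$$
The same identity holds with $V^{\hat\pi}$ in place of $V^\star$ and $\pi=\hat\pi$. Both differences therefore have norm at most $\zeta\|\hat V\|_2$. It follows that $\|\hat V\|_2\le2H\|r\|_\infty$, so both are at most $\eta\|r\|_\infty/4$. The triangle inequality and the identity $\hat Q-Q^\star=\gamma T(\hat V-V^\star)-\gamma(T-T_D)\hat V$ give the two claims. ∎

### A.4 Sufficient Repeat Factor (Corollary 4.4)

(a) If $f$ is orthogonal to the span in the hypothesis, then $\|Tf\|_2^2=\frac1m\sum_a\|P_a^kf\|_2^2\le\lambda^{2k}\|f\|_2^2$. So $\sigma_{d+1}\le\lambda^k$, and Theorem 4.2 applies.

(b) Put $\epsilon=\kappa\lambda^k$, which is at most $1$ for the stated $k$. Deleting the eigenvalues of modulus at most $\lambda$ from each $P_a$ shows that $T$ is within $\epsilon$, in $\|\cdot\|_\infty$, of a matrix of rank at most $d$. The adjoint $T^*$ is stochastic. Hence $T^*T=L+E$ with $\operatorname{rank}L\le d$, $\|L\|_\infty\le2$ and $\|E\|_\infty\le\epsilon$.

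On $|z|\le1/(2\epsilon)$, the matrix $z(I-zE)^{-1}L$ has at most $d$ nonzero eigenvalues, each of modulus at most $2/\epsilon$. So
$$
\det\big(I-z(I-zE)^{-1}L\big)=\frac{\prod_i(1-z\sigma_i^2)}{\det(I-zE)}
$$
is bounded there by $(3/\epsilon)^d$. Jensen's formula gives $(\sigma_{2d}^2/(2\epsilon))^{2d}\le(3/\epsilon)^d$, that is, $\sigma_{2d}^4\le12\epsilon$. Now apply Theorem 4.2 with $2d$ in place of $d$. ∎

### A.5 Divergence at the Threshold (Theorem 5.1)

**Step 1: The ladder.** Let $p=1/H\le\frac12$. There are $d$ rooms, and room $i$ has an entrance law $g_i$. Room 1 is $\{o,x\}$, with $g_1=(1-p)\delta_o+p\delta_x$. Rooms $2,\dots,d-1$ are single states. Room $d$ has two states, with $g_d$ uniform. The actions are as follows.

- *Climb* (action 1) leads from $x$ to $g_2$ and from room $d$ to $g_d$. From any other state, in room $i$, it leads to $(1-p)g_i+pg_{i+1}$.
- *Hold* (action 2) leads from room $i$ to $g_i$.
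- Actions $3,\dots,m$ lead to $g_1$.

Call the resulting operator $T^\circ$. The stationary law has the form $\rho=\sum_i\rho_ig_i$. The flow into room 2 is at most $2p\rho_1/m$, and the flow into room $i+1\ge3$ is $p\rho_i/m$. Each room $i\ge2$ is left with probability at least $\frac13$. Hence
$$
\rho_d\le2(3p/m)^{d-1}\rho_1. \tag{A4}
$$
Let $W$ be the space of functions constant on each room. Then $T^\circ$ vanishes on $W^\perp$, and the hold action gives $\|T^\circ f\|_2\ge m^{-1/2}\|f\|_2$ on $W$.

**Step 2: Two weak modes.** The space $W^\perp$ has an orthonormal basis $\chi_1,\chi_d$, where
$$
\langle\chi_1,V\rangle=\sqrt{\rho_1p(1-p)}\,\big(V(x)-V(o)\big)
$$
and $\chi_d=\pm\rho_d^{-1/2}$ on the two states of room $d$. Define two unit vectors in $L^2(\nu)$, zero where not specified:

- $\xi_1=\pm\sqrt{m/(2\rho_1(1-p))}$ at $(o,2)$ and $(o,3)$, respectively;
- $\xi_d=\pm\sqrt{m/(2\rho_d)}$ on room $d$, for actions 1 and 2, respectively.

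The paired actions have identical rows in $T^\circ$, so $\xi_1$ and $\xi_d$ are orthogonal to the range of $T^\circ$, which contains $\mathbf 1$. Set
$$
T'=T^\circ+\sigma(\xi_1\chi_1^*+\xi_d\chi_d^*).
$$
Recall that $\sigma\le\sqrt{p/m}$. The first added term moves mass $\alpha=\sigma\sqrt{mp/2}<p$ between $o$ and $x$. The second moves mass $\sigma\sqrt{m/8}<\frac12$ within room $d$. So $T'$ is a transition operator, with the same stationary law.

Let $\xi=(\xi_1+\xi_d)/\sqrt2$ and $\chi=(\chi_1+\chi_d)/\sqrt2$. To separate the two singular values equal to $\sigma$, take $c=\min\{\sigma,(\|\xi\|_\infty\|\chi\|_\infty)^{-1}\}$ and a small $\tau>0$, and put
$$
T=(1-\tau)T'+\tau(\mathbf 1\mathbf 1^*+c\,\xi\chi^*).
$$
This is again a transition operator with stationary law $\rho$. Its first $d$ singular values are at least $(1-\tau)m^{-1/2}>\sigma$. The last two are $(1-\tau)\sigma+\tau c$ and $(1-\tau)\sigma$.

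The truncations $T_d=(1-\tau)T^\circ+\tau\mathbf 1\mathbf 1^*$ and $T_{d+2}=T$ are stochastic, so those ranks are stable. The remaining one is
$$
T_{d+1}=(1-\tau)(T^\circ+\sigma'\xi\chi^*)+\tau\mathbf 1\mathbf 1^*,\qquad\sigma'=\sigma+\frac{\tau c}{1-\tau}.
$$
The last term adds a constant to all Q-values and does not affect their differences. We may therefore analyze $T^\circ+\sigma\xi\chi^*$. For small $\tau$, the same recursion holds with $(1-\tau)\gamma$ and $\sigma'$ in place of $\gamma$ and $\sigma$, and the strict inequalities persist.

**Step 3: The recursion.** Let the reward be $1$ in room $d$ and $0$ elsewhere. For $V$ constant on room $d$, put
$$
v_i=g_i(V),\qquad e_i=v_{i+1}-v_i,\qquad w=V(x)-V(o).
$$
The term $\sigma\xi\chi^*V$ equals $\pm\alpha w/2$ at $(o,2),(o,3)$. In room $d$ it equals $+\theta w$ for climb and $-\theta w$ for hold, where by (A4)
$$
\theta=\frac\sigma2\sqrt{\frac{m\rho_1p(1-p)}{2\rho_d}}\ \ge\ 3\sqrt{3/8}\;3^dp\ >\ 16\cdot3^{d-2}p. \tag{A5}
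$$
Suppose all $e_i\ge0$ and $0\le w\le2e_1$. Then climbing is greedy at every state; at $o$ this follows from $\alpha w/2\le pe_1$. Put $p_1=1-(1-p)^2$ and $p_i=p$ for $i\ge2$. One update keeps $V$ constant on room $d$ and gives
$$
\begin{aligned}
w'&=\gamma(1-p)e_1,\\
e_i'&=\gamma\big((1-p_i)e_i+pe_{i+1}\big)\qquad(i<d-1),\\
e_{d-1}'&=1+\gamma\big((1-p_{d-1})e_{d-1}+\theta w\big).
\end{aligned}
$$
Since $e_1'\ge(1-p)w'\ge w'/2$, the assumed inequalities are preserved. They hold at $V=0$, so this recursion describes the whole run.

**Step 4: Growth.** The linear part of the recursion is $\gamma\Gamma$, where $\Gamma$ is nonnegative and irreducible, with characteristic equation
$$
\mu\prod_{i=1}^{d-1}(\mu-1+p_i)=(1-p)p^{d-2}\theta .
$$
At $\mu=1/\gamma\le1+2p$, the left side is at most $8p(3p)^{d-2}$. By (A5), the right side is larger. So the Perron root of $\Gamma$ exceeds $1/\gamma$. Pairing the recursion with a positive left Perron vector shows that the iterates grow exponentially.

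For the climbing policy, $\Gamma$ is the action of $\pi T_{d+1}$ on the functions constant on room $d$, modulo constants. The Perron root is thus also an eigenvalue of $\pi T_{d+1}$. ∎

### A.6 Divergence across a Gap (Proposition 5.2)

Use the ladder of Section A.5, Step 1, with room $d$ reduced to a single state, and label the single-state rooms by their index. Replace the hold action at state $d$ by $(1-q)\delta_d+q\delta_x$, where $q=3\cdot2^dp$. All asymptotics are for $p\to0$ with $d,m$ fixed.

Flow balance gives
$$
\rho(o)\to1,\qquad\rho(x)\sim p,\qquad\rho(i)\asymp p^{i-1}\ \ (i\ge2),\qquad\rho(d)\le(2+o(1))(3p/m)^{d-1}.
$$
Applying the hold action to functions constant on rooms gives $\sigma_d\ge(1-o(1))m^{-1/2}$.

**Step 1: The discarded vector.** Let $f=1_x-p1_{\{o,x\}}-\frac q21_d$ and $\epsilon=q\sqrt{\rho(d)}$. Then $\|f\|_2^2\sim p$ and $\|f\|_1=O(p)$. The function $Tf$ equals $-q/2$ at $(d,1)$, $q/2+O(p^2)$ at $(d,2)$, and $-pq/2$ at $(d-1,1)$. It vanishes elsewhere. Thus, in $L^2$,
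$$
Tf=\tfrac q2\big(1_{(d,2)}-1_{(d,1)}\big)+o(\epsilon).
$$
This gives $\sigma_{d+1}\le\|Tf\|_2/\|f\|_2\le(\sqrt3+o(1))(12p/m)^{d/2}$. Moreover,
$$
T^*\big(1_{(d,2)}-1_{(d,1)}\big)=\frac{q\rho(d)}m\Big(\frac{1_x}{\rho(x)}-\frac{1_d}{\rho(d)}\Big)
$$
has norm $O(\epsilon)$, so $\|T^*Tf\|_2=o(\epsilon)$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\psi_1,\dots,\psi_d)$, and let $y=\Pi f$. Then $\|y\|_2\le\|T^*Tf\|_2/\sigma_d^2=o(\epsilon)$. State $d$ has the smallest mass, so $\|y\|_\infty=o(p)$. The vector $v=f-y$ spans the kernel of $\Pi$.

**Step 2: A sign change.** Let $A$ be the chain of the climbing policy $\pi$, and let $R=(I-\gamma A)^{-1}$. Since $A(1_x-p1_{\{o,x\}})=0$,
$$
Rf=1_x-p1_{\{o,x\}}-3\cdot2^{d-1}h,\qquad h=pR1_d .
$$
One-step equations give $h(d)=1$ and $h(i)/h(i+1)\to\frac12$ for $2\le i<d$. They also give $h(x)\to2^{2-d}$ and $h(o)\to\frac23\,2^{2-d}$. Hence $(Rf)(x)\to-5$ and $(Rf)(o)\to-4$, so $\langle f,Rf\rangle=-p+o(p)$.

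As $\|Rf\|_\infty=O(1)$ and $\|Ry\|_\infty=o(1)$, we also have $\langle v,Rv\rangle=-p+o(p)<0$. The function $z\mapsto\langle v,(I-zA)^{-1}v\rangle$ is positive at $0$, so it vanishes at some $z\in(0,\gamma)$.

For this $z$, the nonzero vector $u=(I-zA)^{-1}v$ satisfies $\Pi u=u$. Applying $\Pi$ to $u-zAu=v$ gives $u=z\Pi Au$. So $1/z>1/\gamma$ is an eigenvalue of $\Pi A$, and hence of $A\Pi=\pi T_d$. ∎

### A.7 Necessary Repeat Factor (Theorem 5.3)

**Step 1: A reversible ladder.** Put $\delta=1/\gamma-1=1/(H-1)\le1$. Room $i\in\{1,\dots,d\}$ consists of two states $(i,\pm)$ of equal mass, and the room masses satisfy $\rho_{i+1}=\delta\rho_i$. Let $W$ be the space of functions constant on each room, with orthogonal projection $\Pi_W$. Let $\chi_i=\pm\rho_i^{-1/2}$ at $(i,\pm)$ and zero elsewhere, and put $\chi=(\chi_1+\chi_d)/\sqrt2$.

Action 1 resamples the state from $\rho$ within the blocks of rooms $\{1,2\},\{3,4\},\dots$. Action 2 does the same within $\{1\},\{2,3\},\dots$. A leftover room forms its own block. Action 3 is
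$$
P_3=(1-\tau)\big(\Pi_W+\lambda\chi_1\chi_1^*+\lambda\chi_d\chi_d^*\big)+\tau\big(\mathbf 1\mathbf 1^*+c\,\chi\chi^*\big),
$$
where $c=\min\{\lambda,\|\chi\|_\infty^{-2}\}$ and $0<\tau<1-\lambda$.

All three matrices are stochastic and self-adjoint, and they preserve $W$. On $W^\perp$, the first two vanish, while $P_3$ has eigenvalues in $[0,\lambda]$ and a simple largest one with eigenvector $\chi$. So the hypothesis of Corollary 4.4(a) holds.

On $W$, the eigenvalues of $P_3$ exceed $\lambda$. Since $T^*T=\frac13\sum_aP_a^{2k}$, it follows for every $k$ that
$$
T_d=T\Pi_W,\qquad T_{d+1}=T(\Pi_W+\chi\chi^*).
$$
The first is stochastic, so rank $d$ is stable. As $\tau\to0$, the three blocks of $T_{d+1}$ tend to $P_1$, $P_2$ and $\Pi_W+\lambda^k\chi\chi^*$. Only finitely many $k$ are at issue, so by continuity of eigenvalues it suffices to treat this limit.

**Step 2: An unstable eigenvector.** Define a policy as follows.

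- At $(1,+)$ and in rooms $2,\dots,d-1$, choose the action whose block contains the next room. It moves up with probability $p=\delta/(1+\delta)$.
- At $(1,-)$ and $(d,-)$, choose the one of actions 1 and 2 whose block is that room alone.
- At $(d,+)$, choose action 3.

For $t>0$, put
$$
u_d=1,\qquad u_i=\frac p{p+t}\,u_{i+1}\quad(2\le i<d),\qquad u_1=\frac p{p+2t}\,u_2 .
$$
Let $V=u_i$ on the middle rooms, and $V(i,\pm)=u_i\big(1\pm\frac t{1+t}\big)$ for $i\in\{1,d\}$. The average of $V$ on room $i$ is $u_i$. Substitution shows that $\pi T_{d+1}V=(1+t)V$ at every state except $(d,+)$. There the equation reads
$$
1+2t=1+\frac{\lambda^k}2\cdot\frac t{1+t}\big(1+\delta^{-(d-1)/2}u_1\big),
$$
or equivalently
$$
4(1+t)=\lambda^k\big(1+\delta^{-(d-1)/2}u_1\big). \tag{A6}
$$

**Step 3: Solving the equation.** The bound on $k$ says that $\lambda^k\ge14(9\delta)^{(d-1)/2}$. At $t=\delta$ we have $u_1\ge\frac15\,3^{2-d}$. So the right side of (A6) exceeds $42/5$, while the left side is at most $8$. As $t\to\infty$, the right side stays bounded. Hence (A6) has a solution $t>\delta$, and $1+t>1/\gamma$ is an eigenvalue of $\pi T_{d+1}$. ∎
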